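\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[titletoc,title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Vin}{V_{\rm in}}
\newcommand{\Vout}{V_{\rm out}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sech}{\operatorname{sech}}

\title{Universality of variance optimization near $N=T$:\\ the $\ell_1$ regularizer acts as $\ell_2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The estimation error of a weakly regularized minimum variance portfolio has a sharp peak where the number of assets $N$ equals the sample size $T$. We prove that on this peak the choice of regularizer is immaterial. At equal in-sample variance, $\ell_1$, ridge and even the non-convex $\ell_p$ regularizers select asymptotically the same weight vector, and no portfolio with that in-sample variance does better out of sample. The result holds uniformly down to zero regularization, covers factor-model covariances, and requires only a finite variance of the independent shocks that generate the returns. For Gaussian returns we give a finite-sample version for every covariance matrix and every norm, and we derive the shape of the peak. At its center, the product of the in-sample and out-of-sample variances is one quarter of the squared true minimum variance. Finally, we follow individual assets along the $\ell_1$ path. For independent Gaussian assets and $T=N$, the expected number of assets that are never eliminated is $N^{13/16+o(1)}$.
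\end{abstract}

\section{Introduction}

In this paper we determine what a regularizer does to the minimum variance portfolio when the ratio $r=N/T$ of dimension to sample size is close to one. We use the language of portfolios, but the main theorem concerns least squares with a nearly square random matrix, and applies equally to regression at the interpolation threshold.

Without regularization the estimation error diverges at $r=1$. The two standard remedies, $\ell_2$ shrinkage \cite{LW} and the $\ell_1$ penalty \cite{Tib,Brodie}, are regarded as tools of different kinds, one giving dense and the other sparse solutions. Kondor, Papp and Caccioli \cite{KPC} solved the $\ell_1$ problem for independent Gaussian assets by the replica method. They found that a weak penalty turns the divergence into a peak, which they called a resonance. They judged the performance of $\ell_1$ to be poor, and attributed this to its merely linear growth. They also described the elimination of assets one at a time as the penalty increases. Three questions arise. Would another regularizer control the resonance better? How much of the picture survives for correlated, non-Gaussian returns? And what happens to an individual asset along the way?

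The rigorous theory of regularized least squares \cite{TAH,CMW,HS} describes each regularizer by its own fixed point equations, at a fixed value of $r$ and of the penalty. The divergence at $r=1$ has been analyzed separately for ridge \cite{HMRT} and for the minimum $\ell_1$ interpolator \cite{LiWei}, and Bellec \cite{Bellec} characterized when the lasso error stays bounded. Work on the lasso path \cite{MY,LS,SH} concerns its geometry and its number of segments. We know of no earlier result that identifies the weight vectors of different regularizers at the threshold, or that gives the probability of staying active along the whole path.

Our main result, Theorem~\ref{thm:main}, is that near $r=1$ a large class of regularizers, convex or not, all select the same portfolio as soon as the in-sample variance is small compared with the out-of-sample variance. Theorem~\ref{thm:gauss} quantifies this for Gaussian returns, and Theorem~\ref{thm:shape} gives the resulting universal shape of the resonance. Theorem~\ref{thm:survive} shows that the fraction of assets never eliminated by $\ell_1$ vanishes at $r=1$ with the critical exponent $3/16$.

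The mechanism is Dvoretzky's phenomenon \cite{Milman,Gordon}: the portfolios with very small sample variance lie near a random subspace of low dimension, on which the regularizer is almost Euclidean. This phenomenon was used in \cite{LSh} for interpolation in the different regime $N\gg T$. For non-Gaussian returns we need to know that \emph{all} approximate zero modes of the data matrix look like typical vectors. Under stronger moment and symmetry assumptions this could be obtained from \cite{OT}, and an analogous statement for random regular graphs is proved in \cite{BS}. We give a direct volume argument that needs only two moments. The exponent $3/16$ is imported from the theory of random polynomials \cite{DPSZ,PS,FTZ}.

Sec.~2 sets up the problem and reduces it to a property of the approximate zero modes. Sec.~3 contains the four theorems, and Sec.~4 is a summary. Three lemmas are proved in the Appendices.

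\section{Preliminaries}

The $T\times N$ matrix of returns is $X=Z\Sigma^{1/2}$. Here $\Sigma$ is positive definite, and the entries of $Z$ are independent copies of a fixed random variable $\xi$ with mean zero and variance one. We write $|\cdot|$ for the Euclidean norm, $\nu=T-N$, and $c,C$ for positive constants whose values may change. The in-sample and out-of-sample variances of a portfolio $w$ are
\[
\Vin(w)=|Xw|^2/T,\qquad \Vout(w)=w^\top\Sigma w=\|w\|_\Sigma^2 .
\]
Under the budget constraint $\sum_iw_i=1$, the true minimum variance is $V_*=(\mathbf 1^\top\Sigma^{-1}\mathbf 1)^{-1}$. The ratio $q=\Vout/V_*$ measures the estimation error; it is denoted $\tilde q_0$ in \cite{KPC}.

A \emph{regularizer} is a continuous function $\rho$, positive away from the origin, with $\rho(\lambda w)=\lambda\rho(w)$ for $\lambda\ge0$. For $\eta,p>0$ we consider
\begin{equation}\label{problem}
\min_w\ \Vin(w)+\eta\,\rho(w)^p\qquad\text{subject to}\quad \sum_iw_i=1 .
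\end{equation}
On the budget plane, the asymmetric regularizer of \cite{KPC} equals $\frac12(\eta_1+\eta_2)\|w\|_1$ plus a constant, so it is included. A global minimizer $w$ of \eqref{problem} minimizes $\rho$ over the convex set
\begin{equation}\label{level}
\mathcal C=\Big\{w':\ \sum_iw_i'=1,\ \Vin(w')\le\Vin(w)\Big\}.
\end{equation}
We will compare it with the minimizer $w^\circ$ of $\Vout$ over the same set. This is the best portfolio available at that in-sample variance to someone who knows $\Sigma$.

It is convenient to use the variables $v=\Sigma^{1/2}w/\sqrt{V_*}$ and the unit vector $a=\sqrt{V_*}\,\Sigma^{-1/2}\mathbf 1$. The budget constraint becomes $a\cdot v=1$, while $q=|v|^2$ and $\Vin/V_*=|Zv|^2/T$. With $\theta$ uniform on the unit sphere, put
\[
m=\E\,\rho(\Sigma^{-1/2}\theta),\qquad f(v)=\rho(\Sigma^{-1/2}v)/m .
\]
Thus $f$ has spherical mean one. We call a sequence of pairs $(\rho,\Sigma)$ \emph{regular} if the functions $f$ have, on the unit sphere, a modulus of continuity independent of $N$. If $\rho$ is convex, then $f$ is Lipschitz with constant $\max_{|v|=1}f(v)$, and we define the \emph{Dvoretzky dimension}
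\[
k=N\big/\max_{|v|=1}f(v)^2\ \le N .
\]
In this case $k\ge cN$ implies regularity.

For $\rho=\|\cdot\|_1$ we have $\rho(w)\le\sqrt{N/\lambda_{\min}(\Sigma)}\,\|w\|_\Sigma$. Also $m\ge\sqrt{2/(\pi N)}\sum_i\sqrt{(\Sigma^{-1})_{ii}}$ and $(\Sigma^{-1})_{ii}\ge1/\Sigma_{ii}$. Hence
\[
k\ge\frac{2N}{\pi}\,\frac{\lambda_{\min}(\Sigma)}{\max_i\Sigma_{ii}} .
\]
So $\ell_1$ is regular whenever
\begin{equation}\label{factor}
\max_i\Sigma_{ii}\le C\lambda_{\min}(\Sigma).
\end{equation}
This allows eigenvalues of order $N$. It holds in every factor model with bounded volatilities and idiosyncratic variances bounded below.

Under \eqref{factor}, $\rho_p(w)=(N^{-1}\sum_i|w_i|^p)^{1/p}$ is regular for every $0<p\le2$. For $p\ge1$ this follows from $\rho_1\le\rho_p\le|w|/\sqrt N$. For $p<1$ use $|\rho_p(w)^p-\rho_p(w')^p|\le(|w-w'|/\sqrt N)^p$, together with the bound $m\ge c\,(N\max_i\Sigma_{ii})^{-1/2}$ given by Jensen's inequality.

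We say that \emph{property $P(\varepsilon,\delta)$} holds if
\[
\big|f(v)-|v|\big|\le\delta|v|\qquad\text{for all $v$ with }|Zv|^2\le4\varepsilon T|v|^2 .
\]

\begin{lemma}\label{lem:det}
Suppose that $P(\varepsilon,\delta)$ holds with $\delta\le1/4$. Let $\mathcal C$ be any closed convex set, let $w$ minimize $\rho$ over $\mathcal C$, and let $w^\circ$ minimize $\Vout$ over $\mathcal C$. If
\begin{equation}\label{overfit}
\sup_{\mathcal C}\Vin\le\varepsilon\,\Vout(w),
\end{equation}
then $\|w-w^\circ\|_\Sigma^2\le\Vout(w)-\Vout(w^\circ)\le4\delta\,\Vout(w)$.
\end{lemma}

\begin{proof}
Let $v,v^\circ$ correspond to $w,w^\circ$, with $v\ne0$. Choose $v'$ on the segment between them with $|v'|=\max(|v^\circ|,|v|/2)$. By \eqref{overfit}, the property applies to both $v$ and $v'$. Therefore
\[
(1-\delta)|v|\le f(v)\le f(v')\le(1+\delta)|v'| .
\]
This excludes $|v'|=|v|/2$, and gives $|v^\circ|\ge(1-2\delta)|v|$. Since $v^\circ$ is the point of least norm in a convex set containing $v$, we have $|v-v^\circ|^2\le|v|^2-|v^\circ|^2\le4\delta|v|^2$.
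\end{proof}

\section{Results for the regularized variance near $r=1$}

\subsection{The regularizer drops out}

\begin{theorem}\label{thm:main}
Let $(\rho,\Sigma)$ be regular and $\delta\in(0,1/4]$. There is $\varepsilon>0$, depending only on $\delta$, the modulus of continuity and the law of $\xi$, such that if $|T/N-1|\le\varepsilon$, then $P(\varepsilon,\delta)$ holds with probability tending to one as $N\to\infty$.

On that event, simultaneously for all $\eta,p>0$, every global minimizer $w$ of \eqref{problem} with $\Vin(w)\le\varepsilon\Vout(w)$ satisfies
\[
\|w-w^\circ\|_\Sigma^2\le4\delta\,\|w\|_\Sigma^2,\qquad \Vout(w^\circ)\ge(1-4\delta)\Vout(w).
\]
The same holds for every closed convex set $\mathcal C$ satisfying \eqref{overfit}.
\end{theorem}

The probabilistic input is the following statement about arbitrary small subsets of the sphere. It is proved in Appendix~\ref{app:null}.

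\begin{lemma}\label{lem:null}
For every $\alpha\in(0,1)$ there is $\varepsilon_0>0$, depending only on $\alpha$ and the law of $\xi$, with the following property. Let $A_N$ be closed subsets of the unit sphere whose $\alpha$-neighborhoods in the sphere have normalized measure at most $e^{-\alpha N}$. If $T\ge(1-\varepsilon_0)N$, then
\[
\Prob\big(|Zv|\le\varepsilon_0\sqrt N\text{ for some }v\in A_N\big)\to0 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By regularity and L\'evy's concentration inequality, the median of $f$ on the sphere tends to its mean $1$, and $\{|f-1|\ge\delta/2\}$ has measure at most $e^{-cN}$ for large $N$. Take $\alpha\le c$ so small that this set contains the $\alpha$-neighborhood of $A_N=\{|f-1|\ge\delta\}$. Lemma~\ref{lem:null} gives $P(\varepsilon,\delta)$ with $\varepsilon=\varepsilon_0^2/8$. Now apply Lemma~\ref{lem:det}.
\end{proof}

The portfolio $w^\circ$ depends on $\rho$ only through the in-sample variance attained. Hence any two regular regularizers, tuned to the same small in-sample variance, give nearly the same weights. In particular, under \eqref{factor} the $\ell_1$ portfolio is close to the ordinary ridge portfolio, and so is the global minimizer for $\ell_p$ with $p<1$. Since $\Vout\ge V_*$, the hypothesis holds whenever $\Vin\le\varepsilon V_*$.

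Three extensions are immediate.
\begin{itemize}
\item The set $\mathcal C$ may include further convex constraints that depend on the data, such as a target for the estimated return.
\item One may take $X=MZ\Sigma^{1/2}$, where $M$ is any $T\times T$ matrix, even a random one, with least singular value at least $c\in(0,1]$. This allows serial dependence and stochastic volatility, at the cost of replacing $\varepsilon$ by $c^2\varepsilon$.
\item Let $\hat\beta$ be the lasso estimate for an arbitrary response $y\in\mathbb R^T$, and take $\mathcal C=\{\beta:|y-X\beta|\le|y-X\hat\beta|\}$. Then $\sup_{\mathcal C}\Vin\le4|y|^2/T$. So once $\|\hat\beta\|_\Sigma^2\ge4|y|^2/(\varepsilon T)$, the lasso is close to the ridge estimate with the same residual sum of squares. This includes the minimum $\ell_1$ and minimum $\ell_2$ interpolators.
\end{itemize}

\subsection{Gaussian returns with arbitrary covariance}

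From here on $\xi$ is standard Gaussian. For convex regularizers we can then dispense with regularity.

\begin{theorem}\label{thm:gauss}
There are absolute constants $c,C$ such that the following holds for every $\Sigma$, every convex $\rho$, and every integer $d\ge1$ with $2|T-N|\le d\le ck$. With probability at least $1-Ce^{-cd}$, property $P\big((d/N)^2,\,C(d/k)^{1/3}\big)$ holds. Consequently, every minimizer of \eqref{problem} with $\Vin(w)\le(d/N)^2\Vout(w)$ satisfies
\[
\|w-w^\circ\|_\Sigma^2\le C(d/k)^{1/3}\,\|w\|_\Sigma^2 .
\]
\end{theorem}

\begin{proof}
Let $s_1^2\le\dots\le s_N^2$ be the eigenvalues of $Z^\top Z$. For $j\ge d$, let $E_j$ be the span of the first $j$ eigenvectors, with $E_j=\mathbb R^N$ for $j\ge N$. Each $E_j$ is uniformly distributed. Milman's form of Dvoretzky's theorem \cite{Milman,Gordon} gives, with probability at least $1-Ce^{-cj}$,
\begin{equation}\label{dvor}
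\big|f(v)-|v|\big|\le C\sqrt{j/k}\,|v|\qquad(v\in E_j).
\end{equation}

We also use the bound of \cite{RV}. For a Gaussian $n_1\times n_2$ matrix with $n_1\ge n_2$,
\begin{equation}\label{rv}
\Prob\big(s_{\min}\le\tau(\sqrt{n_1}-\sqrt{n_2-1})\big)\le(C\tau)^{n_1-n_2+1}+e^{-cn_1}\qquad(\tau>0).
\end{equation}
By the min-max principle, $s_{j+1}$ is at least the least singular value of the first $N-j$ columns of $Z$. So for $d\le j<N$ we have $s_{j+1}\ge cj/\sqrt N$ with probability at least $1-Ce^{-cj}$.

Put $D=\lceil d^{2/3}k^{1/3}\rceil$. By a union bound, both estimates hold at all the relevant $j=2^lD$ with probability at least $1-Ce^{-cd}$. Let $|v|=1$ and $|Zv|^2\le4T(d/N)^2$. Write $v=\sum_{l\ge0}v_l$, where $v_0\in E_D$ and $v_l\in E_{2^lD}\ominus E_{2^{l-1}D}$ for $l\ge1$. For $l\ge1$,
\[
|v_l|\le C2^{-l}d/D,\qquad f(\pm v_l)\le C2^{l/2}|v_l| .
\]
Since $f$ is subadditive, both $|f(v)-f(v_0)|$ and $1-|v_0|$ are at most $Cd/D$. Applying \eqref{dvor} to $v_0$ gives
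\[
|f(v)-1|\le C\big(d/D+\sqrt{D/k}\big)\le C(d/k)^{1/3}.
\]
The last assertion follows from Lemma~\ref{lem:det}.
\end{proof}

\subsection{The shape of the resonance}

The reference portfolio is a ridge solution in the variables $v$. For $\kappa>0$ let
\[
\Phi(\kappa)=\min_{a\cdot v=1}\big(|Zv|^2+\kappa|v|^2\big),
\]
and let $v_\kappa$ be the minimizer. The function $\Phi$ is increasing and concave, and
\begin{equation}\label{ridge}
(Z^\top Z+\kappa)v_\kappa=\Phi(\kappa)a,\qquad |v_\kappa|^2=\Phi'(\kappa),\qquad |Zv_\kappa|^2=\Phi(\kappa)-\kappa\Phi'(\kappa).
\end{equation}
We need the following form of the Marchenko--Pastur law near zero. A short proof is given in Appendix~\ref{app:ridge}.

\begin{lemma}\label{lem:ridge}
For each $K\ge1$ there is $C$ such that, if $0<\delta<1/C$, $0<n\le\delta N$ and $|\nu|\le Kn$, then
\[
\Prob\Big(\Big|\Phi(n^2/N)-\tfrac12\big(\nu+\sqrt{\nu^2+4n^2}\big)\Big|>C\delta n\Big)\le Ce^{-\delta^2n}.
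\]
\end{lemma}

The regularizer and the covariance enter the next result only through $p$ and the single number
\[
\zeta=\big(\eta\,m^pV_*^{p/2-1}\big)^{2/(p+2)} .
\]

\begin{theorem}\label{thm:shape}
Fix $p>0$. Suppose that $\zeta\to0$, $N\zeta\to\infty$ and $(1-r)/\zeta\to x\in\mathbb R$. Suppose also that either $(\rho,\Sigma)$ is regular, or $\rho$ is convex and $N\zeta/k\to0$. Let $y_*$ be the positive root of
\begin{equation}\label{state}
x^2y^2+2p\,y^{1+p/2}=1 .
\end{equation}
Then any global minimizer of \eqref{problem} satisfies, in probability,
\[
\zeta q\to y_*,\qquad \frac{\Vin\Vout}{V_*^2}\to\frac{(1+xy_*)^2}{4}.
\]
\end{theorem}

\begin{proof}
For $a\cdot v=1$, put $I=|Zv|^2/(T\zeta)$ and $y=\zeta|v|^2$. The objective in \eqref{problem}, divided by $V_*\zeta$, equals $I+(\sqrt\zeta f(v))^p$.

By Lemma~\ref{lem:ridge}, for each $\lambda>0$,
\[
\frac{\Phi(\lambda N\zeta^2)}{N\zeta}\to\varphi(\lambda)=\tfrac12\big(x+\sqrt{x^2+4\lambda}\big)
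\]
in probability. By concavity the derivatives converge too. Passing to subsequences, we may argue as if these limits, and those supplied by Theorems~\ref{thm:main} and~\ref{thm:gauss}, held almost surely.

Define $\psi(y)=\sup_{\lambda>0}(\varphi(\lambda)-\lambda y)$. It equals $(1+xy)^2/(4y)$ when $|x|y\le1$, and is constant for larger $y$. In the first range, the derivative of $\psi(y)+y^{p/2}$ is
\[
\frac{x^2y^2+2p\,y^{1+p/2}-1}{4y^2},
\]
and in the second range it is positive. So $y_*$ is the unique minimizer of $\psi(y)+y^{p/2}$, and $|x|y_*<1$.

Whenever $I$ is bounded above and $y$ is bounded below, we have $|Zv|^2\le C\zeta^2T|v|^2$. Then $f(v)/|v|\to1$, by Theorem~\ref{thm:main} or by Theorem~\ref{thm:gauss} with $d$ a large multiple of $N\zeta$.

Choose $\lambda$ with $\varphi'(\lambda)=y_*$. By \eqref{ridge}, the corresponding ridge vector has $(I,y)\to(\psi(y_*),y_*)$. Hence the optimal value is at most $\psi(y_*)+y_*^{p/2}+o(1)$.

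At a minimizer, $I$ is therefore bounded. For every $\lambda$ we also have $(T/N)I+\lambda y\ge\varphi(\lambda)-o(1)$. Since $\varphi$ is unbounded, $y$ is bounded below. Thus $f(v)/|v|\to1$, and $y$ is bounded above as well. Every limit point $(I,y)$ satisfies
\[
I\ge\psi(y),\qquad I+y^{p/2}\le\psi(y_*)+y_*^{p/2}.
\]
It follows that $y=y_*$ and $I=\psi(y_*)$. Finally, $\Vin\Vout/V_*^2=Iy$.
\end{proof}

At $x=0$ we obtain $\Vin\Vout\sim V_*^2/4$, whatever the regularizer, its strength, or the covariance. The theorem covers windows $|T-N|$ far narrower than $\sqrt N$.

Consider $\ell_1$ with $\Sigma=I$, in the normalization of \cite{KPC}, where the budget is $N$ and the slope is $\eta_1=\eta_2=N\eta$. Then $\zeta^{3/2}\sim\sqrt{2/\pi}\,\eta_1$, and the height of the resonance is
\[
q\sim(\pi/8)^{1/3}\,\eta_1^{-2/3}.
\]
This agrees with the expansion of the replica equations of \cite{KPC} at $r=1$ for small $\eta_1$.

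\subsection{Assets never eliminated by lasso}

Now let $\rho=\|\cdot\|_1$ and $p=1$, and let the assets be independent, with volatilities $\sigma_i$ whose ratios are bounded by a constant. An asset is \emph{eliminated} at $\eta$ if it has weight zero in some minimizer of \eqref{problem}. It \emph{survives} if it is not eliminated at any $\eta>0$.

\begin{theorem}\label{thm:survive}
If $R=N/(|T-N|+1)\to\infty$, then uniformly in $i$,
\[
\Prob(\text{asset $i$ survives})=R^{-3/16+o(1)} .
\]
In particular, for $T=N$ the expected number of survivors is $N^{13/16+o(1)}$.
\end{theorem}

According to \cite{KPC}, at most half of the assets are absent at any one value of $\eta$. The theorem shows that nevertheless almost all of them are absent at some value. The exponent comes from the following lemma, proved in Appendix~\ref{app:pers}.

\begin{lemma}\label{lem:pers}
Consider a sequence of centered Gaussian processes $Y$ of unit variance on intervals of length $\Lambda\to\infty$. Suppose that their correlations satisfy
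\[
e^{-|u-u'|}\le K(u,u')\le9e^{-|u-u'|},
\]
and that $\sup_u|K(u,u+s)-\sech s|\to0$ for each $s>0$. If $0\le h\to0$, then
\[
\log\Prob(\max Y\le h)=-\big(\tfrac38+o(1)\big)\Lambda .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:survive}]
\emph{Step 1: removing the asset.}
Delete asset $i$. From now on $N,Z,a,V_*,\nu,R$ refer to the remaining market; this changes $R$ by a bounded factor. We have $a_l=\sqrt{V_*}/\sigma_l\asymp N^{-1/2}$. After rescaling $\eta$, the reduced problem is
\[
\min_{a\cdot v=1}\ \tfrac12|Zv|^2+\eta\,t(v),\qquad t(v)=\sum_la_l|v_l|=\|w\|_1\ge1 .
\]
The residual $e=Zv$, its length $b$ and the leverage $t$ are the same for all minimizers, and are continuous in $\eta$. As $\eta$ increases, $b$ does not decrease and $t$ does not increase. The optimality conditions are
\begin{equation}\label{kkt}
(Z^\top e)_l=a_l(\lambda-\eta s_l),\qquad \lambda=b^2+\eta t,
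\end{equation}
where $|s_l|\le1$ and $s_lv_l=|v_l|$. If $e=0$, these force $t=1$. The event $\mathcal G$ of Step 3 excludes this case, so we put $\hat e=e/b$ and $\gamma=\eta/b$.

The deleted asset has an independent standard Gaussian column $g$ and coefficient $a_0=\sqrt{V_*}/\sigma_i$. By the optimality conditions of the full problem, it is eliminated at $\eta$ exactly when $|g\cdot e-a_0\lambda|\le a_0\eta$. For large $\eta$ we have $g\cdot e<a_0(\lambda+\eta)$. By continuity, the asset therefore survives exactly when
\begin{equation}\label{cavity}
g\cdot\hat e(\eta)<a_0\big(b+\gamma(t-1)\big)\qquad\text{for all }\eta>0 .
\end{equation}
Given $Z$, the left side is a Gaussian process with correlation $\hat e(\eta)\cdot\hat e(\eta')$, and the right side is positive.

\emph{Step 2: deterministic inequalities.}
By \eqref{kkt}, every $\tilde v$ with $a\cdot\tilde v=1$ satisfies
\begin{equation}\label{support}
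b+\gamma\big(t-t(\tilde v)\big)\le\hat e\cdot Z\tilde v\le b+\gamma\big(t+t(\tilde v)\big).
\end{equation}
Let primes denote values at some $\eta'<\eta$. Applying the lower bound at each of the two parameters to the other solution gives
\[
\gamma'(t'-t)\le b-b'\le\gamma(t'-t).
\]
Hence $\gamma'\le\gamma$. (If $t=t'$, then $b=b'$ and this follows from $\gamma=\eta/b$.) Moreover,
\begin{equation}\label{corr}
\hat e\cdot\hat e'\ge\frac{b'+\gamma'(t'-t)}{b}\ge\frac{b'}{b}+\Big(1-\frac{b'}{b}\Big)\frac{\gamma'}{\gamma}\ge\max\Big(\frac{b'}{b},\frac{\gamma'}{\gamma}\Big).
\end{equation}
In particular, all correlations are positive, and $\hat e$ is a function of $b$.

\emph{Step 3: the middle of the path.}
Fix $0<\epsilon<1/10$, and put
\[
b_-=\sqrt{N/R}\;R^{\epsilon},\qquad b_+=\sqrt N\,R^{-\epsilon}.
\]
Apply Theorem~\ref{thm:gauss} with $d=\lceil NR^{-\epsilon}\rceil$. Apply Lemma~\ref{lem:ridge} with $\delta=R^{-\epsilon/3}$ on a geometric grid of ratio $1+\delta$ covering $NR^{\epsilon-1}\le n\le NR^{-\epsilon}$. On this range $\delta^2n\ge N^{\epsilon/3}$ and $|\nu|=o(n)$.

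By a union bound and the monotonicity of $\Phi$, there is an event $\mathcal G$ of probability at least $1-1/N$ on which $P((d/N)^2,o(1))$ holds and
\[
\Phi(n^2/N)=(1+o(1))\,n
\]
throughout the range. All $o(1)$ terms below are uniform on $\mathcal G$.

Concavity and \eqref{ridge} give, for $\kappa=n^2/N$ away from the ends of the range,
\[
|v_\kappa|^2\sim\frac{N}{2n},\qquad |Zv_\kappa|^2\sim\frac n2 .
\]
So each $b\in[b_-/2,3b_+]$ equals $|Zv_\kappa|$ for some $\kappa$ with $n\sim2b^2$. This $v_\kappa$ is the point of least norm in $\mathcal C_b=\{a\cdot v=1,\ |Zv|\le b\}$, and $|v_\kappa|\sim\sqrt N/(2b)$. It follows that property $P$ applies to every point of $\mathcal C_b$. The least leverage in $\mathcal C_b$ is therefore
\begin{equation}\label{lev}
t\sim\bar m\,\frac{\sqrt N}{2b},\qquad \bar m=\E\,t(\theta)\asymp1 .
\end{equation}
This tends to infinity, so $t=1$ implies $b>3b_+$. In particular $e$ never vanishes. As $\eta\to\infty$ we have $t\to1$, and as $\eta\to0$ the value $b$ tends to its minimum over the budget plane. Thus the lasso path passes through all levels in $[b_-/2,3b_+]$.

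Let $v$ be the lasso solution at a level $b\in[b_-,b_+]$. Expanding the ridge objective about $v_\kappa$ and using Lemma~\ref{lem:det}, we get
\[
|e-Zv_\kappa|^2\le\kappa\big(|v|^2-|v_\kappa|^2\big)=o(b^2).
\]
The first identity in \eqref{ridge} gives, for any fixed ratio $b/b'\ne1$,
\[
Zv_\kappa\cdot Zv_{\kappa'}=\frac{\kappa\Phi(\kappa')-\kappa'\Phi(\kappa)}{\kappa-\kappa'}\sim\frac{nn'}{n+n'} .
\]
Consequently
\[
\hat e\cdot\hat e'=\frac{2bb'}{b^2+b'^2}+o(1)=\sech\log(b/b')+o(1).
\]

Next take for $\tilde v$ in \eqref{support} the solution at level $3b$. By \eqref{lev} its leverage is $(1/3+o(1))t$, so
\begin{equation}\label{slope}
\gamma t\le4b\qquad(b_-\le b\le b_+).
\end{equation}
For $b'<b$ in this range, the upper bound in \eqref{support} yields
\[
\hat e\cdot\hat e'\le\frac{b'+2\gamma't'}{b}\le\frac{9b'}{b}.
\]
The threshold in \eqref{cavity} is at most $5a_0b\le CR^{-\epsilon}$.

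Together with \eqref{corr}, these estimates verify the hypotheses of Lemma~\ref{lem:pers} for $Y=g\cdot\hat e$ in the time $u=\log b$, with $\Lambda=(\frac12-2\epsilon)\log R$. Hence
\[
\Prob(\text{survival})\le R^{-\frac38(\frac12-2\epsilon)+o(1)}+1/N .
\]

\emph{Step 4: the two ends.}
For the lower bound it suffices that $g\cdot\hat e\le0$ along the whole path. The correlations are positive, so by Slepian's inequality \cite{Slepian} the conditional probability of this is at least the product of the probabilities for the three pieces $b\ge b_+$, $b_-\le b\le b_+$ and $b\le b_-$. Lemma~\ref{lem:pers} with $h=0$ handles the middle piece.

The stationary process with correlation $e^{-|u|}$ stays negative on an interval of length $D$ with probability $\pi^{-1}\arcsin(e^{-D})\ge e^{-D}/\pi$. By \eqref{corr} and Slepian's inequality, the probability for an end piece is therefore at least
\[
\frac1\pi\max\Big(\frac{\inf b}{\sup b},\frac{\inf\gamma}{\sup\gamma}\Big),
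\]
where the extremes are taken over that piece.

On the upper piece, comparison with $v=a$ gives $b\le|Za|$, which is at most $2\sqrt N$ with probability tending to one. This piece then contributes at least $cR^{-\epsilon}$.

On the lower piece, suppose first that $T\ge N$. The minimum of $|Zv|^2$ over the budget plane has the $\chi^2_{\nu+1}$ distribution, so it exceeds $c(\nu+1)$ with probability at least $3/4$. The contribution is again at least $cR^{-\epsilon}$.

If $T<N$, project \eqref{kkt} onto $a^\perp$. This shows that $\gamma$ is at least the least singular value of a Gaussian $(N-1)\times T$ matrix. By \eqref{rv}, that value exceeds $c|\nu|/\sqrt N$ with probability at least $3/4$. On the other hand, \eqref{lev} and \eqref{slope} give $\sup\gamma\le Cb_-^2/\sqrt N$. The contribution is at least $cR^{-2\epsilon}$.

These events and $\mathcal G$ hold together with probability at least $1/2$. Thus
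\[
\Prob(\text{survival})\ge R^{-\frac38(\frac12-2\epsilon)-3\epsilon+o(1)} .
\]
Letting $\epsilon\to0$ completes the proof.
\end{proof}

\section{Summary}

We have shown that the resonance at $r=1$ does not distinguish between regularizers. Once the in-sample variance is small relative to the out-of-sample variance, every regular penalty selects the portfolio that an investor knowing the true covariance would choose at the same in-sample variance. In this regime the large error of $\ell_1$ is therefore not caused by its linear growth. The degree of the penalty changes the exponent relating $\eta$ to the error, but to leading order it only reparametrizes a common path.

The equivalence is in norm and does not extend to supports. The lasso still sets some weights exactly to zero, but the set of these assets keeps changing, and only a fraction $R^{-3/16+o(1)}$ of the assets is held throughout, on average.

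Theorem~\ref{thm:main} needs only a finite variance. The finite-sample bound and the shape of the peak have been proved for Gaussian returns. The survival exponent has been proved for independent Gaussian assets, and for the expected number of survivors. None of the results asserts an equivalence away from the resonance, where the regularizers can differ substantially.

\begin{appendices}

\section{Approximate zero modes: proof of Lemma~\ref{lem:null}}\label{app:null}

We show that one approximate zero mode in $A_N$ forces a certain integral to be much larger than its expectation.

Deleting rows if necessary, assume $T\le N$. Let $s>0$ be a small constant to be chosen, and put
\[
\varepsilon_0=s^{3/2},\qquad \varrho=3s^{1/4},\qquad \omega_N=(2\pi e/N)^{N/2}.
\]
The volume of the unit ball in $\mathbb R^N$ is $\omega_Ne^{o(N)}$. Define
\[
B=\{v\in\mathbb R^N:\operatorname{dist}(v,A_N)\le\varrho\},\qquad J=\int_Be^{-|Zv|^2/(2s^2)}\,dv .
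\]

\emph{Lower bound.}
Let $W=Z^\top Z/N$ and $Q=(N/s^2)(W+s^3)$. For a square matrix, the spectral distribution of $W$ converges to the Marchenko--Pastur law $\mu$; this requires only a finite variance \cite{BaiS}. Also $\tr W/N\to1$, which controls the upper tail of the logarithm. For $z>0$ the law $\mu$ satisfies
\[
\int\frac{d\mu(y)}{y+z}\le z^{-1/2},\qquad \int\log(y+z)\,d\mu(y)\le-1+2\sqrt z .
\]
Deleting at most $\varepsilon_0N$ rows decreases $\det Q$. By interlacing, it increases $\tr Q^{-1}$ by at most $\varepsilon_0/s=\sqrt s$. So with probability tending to one,
\begin{equation}\label{mp}
\tr Q^{-1}\le3\sqrt s,\qquad \det Q\le(N/s^2)^N\exp\big(N(-1+2s^{3/2}+o(1))\big).
\end{equation}

Suppose that \eqref{mp} holds and that $v_0\in A_N$ has $|Zv_0|\le\varepsilon_0\sqrt N$. Then $v_0^\top Qv_0\le2sN$. By the symmetry $u\mapsto-u$ and Markov's inequality for a Gaussian vector with covariance $Q^{-1}$,
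\begin{align}
J&\ge\int_{|u|\le\varrho}e^{-(v_0+u)^\top Q(v_0+u)/2}\,du\ \ge\ e^{-sN}\int_{|u|\le\varrho}e^{-u^\top Qu/2}\,du\nonumber\\
&\ge\tfrac12e^{-sN}(2\pi)^{N/2}(\det Q)^{-1/2}\ \ge\ \omega_Ns^Ne^{-2sN}\label{lower}
\end{align}
for large $N$.

\emph{Upper bound in expectation.}
We have $\E J=\int_B\chi(v)^T\,dv$, where $\chi(v)=\E\,e^{-(z\cdot v)^2/(2s^2)}$ and $z$ is a row of $Z$. For small $s$, every $v\in B$ has $|v|\le2$. Write $v=v^\flat+v^\sharp$, where $v^\sharp$ retains the entries exceeding $N^{-1/4}$ in absolute value. There are at most $4\sqrt N$ such entries.

Replace the components of $z$ on the support of $v^\flat$ by Gaussians, one at a time, as in Lindeberg's proof of the central limit theorem. The total error in $\chi(v)$ is at most
\[
C_s\Big(\E\min\big(\xi^2,N^{-1/4}|\xi|^3\big)+N^{-1/4}\Big)=o(1).
\]
Integrating out the Gaussian part gives, uniformly on $B$,
\begin{equation}\label{clt}
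\chi(v)=\frac s\vartheta\,\E\,e^{-(z\cdot v^\sharp)^2/(2\vartheta^2)}+o(1),\qquad \vartheta^2=s^2+|v^\flat|^2\in[s^2,9].
\end{equation}
Let $B_1$ be the part of $B$ where $|v^\sharp|^2\le\alpha/8$, and let $B_2$ be the rest.

If $2\varrho\le\alpha$, the direction of each point of $B$ lies in the $\alpha$-neighborhood of $A_N$. So $B$ has volume at most $\omega_N(1+\varrho)^Ne^{-\alpha N+o(N)}$. On $B_1$ we have $\vartheta^2\ge(1-\varrho)^2-\alpha/8$. For small $s$ and large $N$, therefore,
\[
\int_{B_1}\chi^T\le\omega_Ns^Te^{-\alpha N/2}.
\]

For $B_2$, note that the variables $(z\cdot u)^2$, over all unit vectors $u$ in all dimensions, are uniformly integrable. Indeed, $\xi$ is the sum of a bounded centered variable and a centered variable of arbitrarily small variance, and the linear forms in the bounded part have bounded fourth moments. Hence $\Prob(|z\cdot u|\ge1/2)\ge c>0$.

It follows that on $B_2$ the expectation in \eqref{clt} is at most $e^{-\beta}$, where $\beta>0$ depends on $\alpha$ and the law of $\xi$, but not on $s$. Thus
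\[
\int_{B_2}\chi^T\le s^Te^{-\beta T+o(N)}\int_{B_2}\vartheta^{-T}\,dv .
\]
There are $e^{o(N)}$ choices for the support of $v^\sharp$, and for each choice $v^\sharp$ ranges over a set of volume $e^{o(N)}$. The remaining $N'\ge N-4\sqrt N$ coordinates contribute, in polar coordinates, at most
\[
\omega_Ne^{o(N)}\max_{s\le\vartheta\le3}\vartheta^{N'-1-T}\le\omega_N\,3^{\varepsilon_0N}e^{o(N)} .
\]
Since $s^T\le s^Ns^{-\varepsilon_0N}$, we conclude that
\[
\E J\le\omega_Ns^N\,s^{-\varepsilon_0N}\Big(e^{-\alpha N/2}+3^{\varepsilon_0N}e^{-\beta(1-\varepsilon_0)N+o(N)}\Big).
\]
As $s\to0$ we have $\varepsilon_0\log(1/s)\to0$, while $\alpha$ and $\beta$ stay fixed. So for a sufficiently small fixed $s$, we have $\E J\le\omega_Ns^Ne^{-3sN}$ for large $N$. By Markov's inequality, \eqref{lower} has probability at most $e^{-sN}$. \qed

\section{The ridge problem: proof of Lemma~\ref{lem:ridge}}\label{app:ridge}

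Let $\kappa=n^2/N$ and $S=\sum_{l=1}^N\kappa/(s_l^2+\kappa)$, where the $s_l^2$ are the eigenvalues of $Z^\top Z$. We represent $\Phi=\Phi(\kappa)$ in two ways.

First rotate $a$ to the first coordinate vector and write $Z=(g,Z_-)$. Then
\[
\Phi=\kappa+g^\top Hg,\qquad H=\kappa(Z_-Z_-^\top+\kappa)^{-1}.
\]
Here $0\preceq H\preceq I$, the matrix $H$ is independent of $g$, and $|\tr H-S-\nu|\le1$ by interlacing.

Second, $1/\Phi=a^\top(Z^\top Z+\kappa)^{-1}a$. By rotational invariance we may write
\[
\frac{n^2}{\Phi}=\frac{N}{|g'|^2}\sum_l\frac{\kappa}{s_l^2+\kappa}\,g_l'^2 ,
\]
with $g'$ standard Gaussian and independent of the eigenvalues.

A sum of squares of independent standard Gaussians with weights in $[0,1]$ and total weight $\tau$ differs from $\tau$ by at most $2\sqrt{z\tau}+2z$, except with probability $2e^{-z}$. Take $z=\delta^2n$. We may assume $z\ge1$, since otherwise the lemma is trivial. Apply this bound to the two sums and to $|g'|^2$, using $S\le N$ and $\kappa/n\le\delta$. Except with probability $6e^{-z}$,
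\[
\Big|\frac\Phi n-\frac Sn-\frac\nu n\Big|+\Big|\frac n\Phi-\frac Sn\Big|\le C\delta\big(1+\sqrt{S/n}\big).
\]
If $S/n$ were larger than a suitable constant, both $\Phi/n$ and $n/\Phi$ would exceed one. Hence $S/n\le C$, and
\[
\Phi/n-n/\Phi=\nu/n+O(\delta).
\]
The function $y\mapsto y-1/y$ has derivative greater than one on $(0,\infty)$. Inverting it proves the lemma. \qed

\section{Persistence: proof of Lemma~\ref{lem:pers}}\label{app:pers}

We use the following theorem of FitzGerald, Tribe and Zaboronski \cite[Secs.~1 and 3.1]{FTZ}; the exponent was also obtained in \cite{PS}. For independent standard Gaussians $g_j$, the probability that $\sum_{j\ge0}g_jx^j$ has no zero in $[-1+2s,1-2s]$ is asymptotic to a positive constant times $s^{3/8}$ as $s\to0$.

After normalization to unit variance and the substitution $x=\tanh u$, this series becomes the stationary process $U$ with correlation $\sech u$. Hence
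\[
p_L=\Prob\big(\max_{[0,L]}U<0\big)=e^{-3L/8+O(1)} .
\]
The transfer to $Y$ adapts the block comparison of \cite{DPSZ}.

Let $F(x)=\Prob(\max_{[0,L]}U\le x)$, with $L\ge1$. Gaussian measures are log-concave, so $F$ is log-concave. It is also positive, and hence continuous. Slepian's inequality over unit intervals gives $F(-1)\ge e^{-CL}$. By log-concavity,
\begin{equation}\label{shift}
F(x)\le p_Le^{CL|x|}\qquad(x\in\mathbb R).
\end{equation}

The hypotheses give $\E(Y(u)-Y(u'))^2\le2|u-u'|$, which implies tightness on intervals of fixed length. So on any such interval $Y$ converges in law to $U$, uniformly in the position of the interval. The distribution function of the maximum over a block of length $L$ therefore converges uniformly to $F$.

For the lower bound, cover the whole interval by $\lceil\Lambda/L\rceil$ blocks of length $L$. The correlations are positive, so Slepian's inequality gives, eventually,
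\[
\Prob(\max Y\le h)\ge(p_L/2)^{\lceil\Lambda/L\rceil}.
\]

For the upper bound, take $M=\lfloor\Lambda/(L+\sqrt L)\rfloor$ blocks of length $L$, separated by gaps of length $\sqrt L$. Put $\beta=e^{-\sqrt L/3}$. For large $L$, the correlations between blocks $j\ne j'$ are at most
\[
9e^{-\sqrt L|j-j'|}\le\beta^{1+|j-j'|}.
\]
Compare $Y$ with the process that equals $\sqrt{1-\beta}\,Y_j+\sqrt\beta\,\xi_j$ on block $j$. Here the $Y_j$ are independent copies of $Y$, and $(\xi_j)$ is an independent centered Gaussian sequence with covariance $\beta^{|j-j'|}$. This process has unit variance, and its correlations are at least those of $Y$, both within and between blocks.

By \eqref{shift} and uniform convergence, the distribution function of each block maximum is eventually at most $2p_Le^{CL|x|}$ for all $x$. Slepian's inequality now gives
\[
\Prob(\max Y\le h)\le(2p_L)^M\,\E\exp\Big(2CL\sum_{j=1}^M\big(h+\sqrt\beta\,|\xi_j|\big)\Big).
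\]
For large $L$, the covariance matrix of $(\xi_j)$ has norm at most $2$. Summing over the signs of the $\xi_j$ shows that $\E\,e^{\tau\sum_j|\xi_j|}\le2^Me^{\tau^2M}$. Since $L^2\beta$ is bounded and $h\to0$, we eventually have
\[
\Prob(\max Y\le h)\le(Cp_L)^M,
\]
with $C$ independent of $L$.

In both bounds, take logarithms, divide by $\Lambda$, and let first $\Lambda$ and then $L$ tend to infinity. \qed

\end{appendices}

\end{document}
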